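# The Oracle-Rate Bound for Think-Touch: A Pathwise Proof for Smooth PL Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Think-Touch fine-tunes a model by updating selected parameter groups. The main theorem of *Low-cost Full Fine-tuning* bounds its loss gap through the coverage of a greedy oracle and the regret of the selector, both computed from the same normalized rewards. The published proof passes through a supermartingale, Ville's inequality, Azuma's inequality and a correction for biased feedback. We show that under that paper's standing assumptions (group smoothness, the Polyak–Łojasiewicz condition, and exact steps on one group at a time), no probability is needed. Oracle coverage minus regret is, up to scale, the reward actually collected, and that reward contracts the loss on every sample path. This gives a proof of a few lines and a stronger bound, valid for all selectors and all horizons. A second short argument covers the variant that assumes contraction only in conditional mean. Under the standing assumptions, with a positive reward regularizer and the original exploration schedule, a telescoping sum also gives polylogarithmic regret with no variation budget. The same sum shows that regularized rewards cannot certify a linear rate through this theorem.

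## 1. Introduction

Full fine-tuning of a large language model is expensive in memory. *Low-cost Full Fine-tuning: Learning What to Update for LLMs* (LC-FT, 2026) lowers the cost by letting a bandit choose which parameter group to update. Its main theorem (Theorem 5.6, stated in full as Theorem F.16) says that the bandit obeys the exponential bound of a greedy oracle, up to its regret and some error terms.

The published proof makes a round trip. It first averages over the selected group to bound the loss by *expected* coverage. It then uses concentration to return to the *realized* selections, in terms of which regret is defined. This suggests a question: *Can regret control the loss directly, with no averaging?*

It can. A gradient step removes a share of the loss gap at least proportional to the reward of the group it touches, however that group was chosen. This one-step fact is known (Csiba & Richtárik, 2017), and we reprove it in three lines. Our observation is that the exponent it produces is exactly the exponent of the main theorem, with the error terms deleted.

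This note makes three contributions.

**(1) A deterministic proof.** For group-smooth Polyak–Łojasiewicz (PL) losses and exact one-group steps, we prove the main theorem on every path (Theorem 4.1). The confidence prefactor, the square-root term and the bias term all disappear.

**(2) The full generality.** The appendix of LC-FT assumes only a contraction in conditional mean. One moment estimate proves that version, with smaller constants and no assumption on the feedback (Theorem 4.4).

**(3) Regret by telescoping.** For exact steps and regularized rewards, forced exploration alone bounds the regret (Theorem 5.1). In this setting, that replaces the discounted-UCB analysis used to show that the regret is sublinear. It also exposes a limit of the theorem (Proposition 5.4).

## 2. Preliminaries

**Selective updates.** Let $\mathcal L$ be a differentiable loss with $\mathcal L^\star:=\inf\mathcal L>-\infty$, whose parameters are split into $G$ groups. From a fixed $\theta_0$, round $t=0,1,\dots$ selects a group $g_t$ and produces $\theta_{t+1}$. Write $\Delta_t:=\mathcal L(\theta_t)-\mathcal L^\star$. The standing assumptions of LC-FT (Assumptions 4.5, D.1 and D.2) are the following.

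**Assumption 2.1.** There are constants $L_1,\dots,L_G,\mu>0$ such that:

(i) *(Group smoothness)* for every $\theta$ and every $u$ supported on group $g$,
$$\mathcal L(\theta+u)\le\mathcal L(\theta)+\langle\nabla_g\mathcal L(\theta),u\rangle+\tfrac{L_g}{2}\|u\|^2;$$

(ii) *(PL condition)* $\|\nabla\mathcal L(\theta)\|^2\ge2\mu(\mathcal L(\theta)-\mathcal L^\star)$ for every $\theta$;

(iii) *(Exact one-group step)* round $t$ adds $-\nabla_{g_t}\mathcal L(\theta_t)/L_{g_t}$ to group $g_t$ and changes nothing else.

Set $L_{\max}:=\max_gL_g$, $c_U:=\mu/(GL_{\max})$ and $\rho:=Gc_U$.

**Energies and rewards.** Fix weights $\ell_g\in[L_g,L_{\max}]$ and a regularizer $\varepsilon\ge0$. Define
$$w_t(g):=\frac{\|\nabla_g\mathcal L(\theta_t)\|^2}{\ell_g},\qquad W_t:=\sum_gw_t(g),\qquad r_t(g):=\frac{w_t(g)}{W_t+\varepsilon}\in[0,1],$$
where $0/0$ is read as $1/G$. The choice $\ell_g=L_g$ gives the energies in the appendix of LC-FT. The choice $\ell_g=L_{\max}$ gives those in its main text, up to a common factor that only rescales $\varepsilon$.

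**Coverage and regret.** With $r_t^\star:=\max_gr_t(g)$, the oracle coverage and the dynamic regret of the first $T$ rounds are
$$\mathrm{CC}^\star(T):=G\sum_{t<T}r^\star_t,\qquad \mathrm{Reg}(T):=\sum_{t<T}\big(r_t^\star-r_t(g_t)\big).$$
For a randomized selector, let $\mathcal F_t$ be the history just before $g_t$ is drawn, and let $P_t$ be the conditional law of $g_t$. The unregularized coverage coefficient and the cumulative coverage are
$$\alpha_t:=G\sum_gP_t(g)\frac{w_t(g)}{W_t},\qquad \mathrm{CC}(T):=\sum_{t<T}\alpha_t.$$

## 3. Problem Formulation: The Oracle-Rate Bound

LC-FT states its main theorem in two forms. Fix $T\ge1$ and $\delta\in(0,1)$.

**Statement 3.1** (LC-FT, Theorem 5.6). *Under Assumption 2.1, with probability at least $1-\delta$, the greedy oracle and the online selector satisfy, respectively,*
$$\Delta_{T,\mathrm{orc}}\le\frac{2\Delta_0}{\delta}\exp\big(-c_U\mathrm{CC}^\star(T)\big),$$
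$$\Delta_T\le\frac{2\Delta_0}{\delta}\exp\Big(-c_U\mathrm{CC}^\star(T)+\rho\,\mathrm{Reg}(T)+\rho\sqrt{2T\log\tfrac1\delta}\Big).$$

**Statement 3.2** (LC-FT, Theorem F.16). *Suppose that for some $c_U>0$ and all $t$,*
$$\mathbb E[\Delta_{t+1}\mid\mathcal F_t]\le e^{-c_U\alpha_t}\Delta_t,\tag{1}$$
*and put $\rho=Gc_U$. Suppose that $\Pr(\mathrm{Reg}(T)\le R(T,\delta'))\ge1-\delta'$ for all $\delta'\in(0,1)$, and that numbers $\zeta_t\ge0$ bound the conditional bias of the selector's feedback. Then, with probability at least $1-\delta$,*
$$\Delta_T\le\frac{2\Delta_0}{\delta}\exp\Big(-c_U\mathrm{CC}^\star(T)+\rho R\big(T,\tfrac\delta4\big)+\rho\sqrt{2T\log\tfrac4\delta}+\rho\sum_{t<T}\zeta_t\Big).$$

We follow Eqs. (198) and (200) of LC-FT on two points that its main text leaves implicit. First, $\mathrm{CC}^\star$ is evaluated along the run whose loss is being bounded, which for $\Delta_{T,\mathrm{orc}}$ is the oracle's own run. Second, $\mathrm{CC}^\star$ and $\mathrm{Reg}$ use the same $\varepsilon$. Appendix B shows that Statement 3.1 becomes false if only the regret is regularized.

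## 4. Collected Reward: A Pathwise Route to the Main Theorem

### 4.1. Intuitive Insights

The oracle appears twice in the exponent, and the two appearances cancel:
$$c_U\mathrm{CC}^\star(T)-\rho\,\mathrm{Reg}(T)=\rho\sum_{t<T}r_t(g_t).\tag{2}$$
So the theorem concerns only the reward that the selector collected. Smoothness and the PL condition turn each such reward into a contraction:
$$\Delta_{t+1}\le\Delta_t-\tfrac12w_t(g_t)\le\Delta_t-\tfrac12r_t(g_t)W_t\le\big(1-\rho\,r_t(g_t)\big)\Delta_t.\tag{3}$$
Iterating (3) and substituting (2) is the whole proof. Appendix C.1 checks each inequality.

### 4.2. Theoretical Analysis

**Theorem 4.1** (Pathwise oracle-rate bound). *Under Assumption 2.1, for every $\varepsilon\ge0$, every sequence of groups and every $T\ge0$,*
$$\Delta_T\le\Delta_0\exp\big(-c_U\mathrm{CC}^\star(T)+\rho\,\mathrm{Reg}(T)\big).\tag{4}$$
*In particular, Statement 3.1 holds.*

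**Corollary 4.2** (Linear rate). *Under Assumption 2.1, on every path with $\mathrm{CC}^\star(T)\ge aT$ for all $T$ and $\mathrm{Reg}(T)=o(T)$, we have $\Delta_T\le\Delta_0e^{-(c_Ua-o(1))T}$. For $\varepsilon=0$, the first condition always holds with $a=1$.*

*Remark 4.3 (What is removed).* The published proof uses a conditional contraction (Lemma D.4), optional stopping (Theorem D.5), an Azuma conversion (Lemma F.8), a regret-to-coverage theorem (Theorem F.9), bias propagation (Lemma F.13, Corollary F.14) and union bounds. Theorem 4.1 needs none of these. It keeps only the elementary descent and PL inequalities from which that proof starts.

Under Assumption 2.1, with $c_U$ as in Sec. 2, (4) also gives the conclusion of Statement 3.2 on the event $\mathrm{Reg}(T)\le R(T,\delta/4)$. Hypothesis (1) by itself does not force a decrease on each path, so we treat it separately.

**Theorem 4.4** (Contraction in conditional mean). *In place of Assumption 2.1, suppose only that (1) holds for some $c_U>0$, and put $\rho=Gc_U$. For each $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
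$$\Delta_T\le\frac{\Delta_0}{\delta}\exp\Big(-c_U\mathrm{CC}^\star(T)+\rho\,\mathrm{Reg}(T)+\rho\sqrt{\tfrac T2\log\tfrac1\delta}\Big).\tag{5}$$
*In particular, Statement 3.2 holds, and its assumption on the feedback can be dropped.*

## 5. Guarantees for the Online Selector: "Descent ⇒ Regret"

The main theorem holds whatever the regret is. To make the regret sublinear, LC-FT analyzes confidence radii, discounted counts and reward drift under a variation budget. With exact steps there is a shorter route, because the touched energies sum to at most $2\Delta_0$.

**Theorem 5.1** (Regret from exploration alone). *Let $\varepsilon>0$ and let Assumption 2.1(i) and (iii) hold. Suppose that $P_t(g)\ge\gamma_t/G>0$ for all $t$ and $g$. For each $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathrm{Reg}(T)\le\frac{2G\Delta_0}{\varepsilon\,\delta\,\min_{t<T}\gamma_t}\qquad\text{for all }T\ge1.$$

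*Remark 5.2 (The original schedule).* The selector of LC-FT satisfies the exploration hypothesis. Its Eqs. (80)–(82), with $n=t+1$ and constants $c,\kappa>0$, prescribe
$$\gamma_t=\min\Big\{\frac12,\ \frac{c\log(G\pi^2n^2/\delta)}{(\log(e+n))^{1+\kappa/2}}\Big\}\ge\min\Big\{\frac12,\ \frac{c}{(\log(e+n))^{\kappa/2}}\Big\},$$
where we used $\pi^2n^2\ge e+n$. For fixed $\delta$ and a fixed instance, Theorem 5.1 therefore gives $\mathrm{Reg}(T)=O((\log T)^{\kappa/2})$. The bound in Corollary E.30 of LC-FT contains a term of order $T/(\log T)^{\kappa/2}$. We need no variation budget and no assumption on the energy estimates. We do use exact steps, which the bandit analysis of LC-FT, taken in isolation, does not.

The same sum proves the convergence criterion of LC-FT (Corollary 4.8), without Ville's inequality or the Borel–Cantelli lemma.

**Proposition 5.3** (Divergent coverage). *Under Assumption 2.1, almost surely, $\mathrm{CC}(T)\to\infty$ implies $\Delta_T\to0$.*

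It also limits what the main theorem can deliver.

**Proposition 5.4** (The regularized exponent is bounded). *Let $\varepsilon>0$ and let Assumption 2.1(i) and (iii) hold. On every path and for every $T$,*
$$\mathrm{CC}^\star(T)\le G\,\mathrm{Reg}(T)+2G\Delta_0/\varepsilon.$$

*Remark 5.5 (Scope of the linear rate).* With exact steps and $\varepsilon>0$, linear oracle coverage and sublinear regret cannot occur together. In that case Corollary 4.2 with $a>0$ is vacuous, as is its counterpart in LC-FT (Corollary F.17). The regret in Theorem 5.1 is small because all regularized rewards are small on average, so it is no evidence that the selector has found the best group. Corollary 4.2 has content at $\varepsilon=0$, where we claim no regret bound for the bandit.

## 6. Conclusion

For group-smooth PL losses and exact one-group steps, the oracle-rate bound of Think-Touch follows from one identity and one descent inequality. Working with realized rewards removes the probabilistic tools together with the error terms they introduce. When only a mean contraction is available, one moment estimate suffices. To obtain a linear rate from the pathwise bound, regret must be controlled without a fixed positive regularizer, and Appendix B shows that bounded unbiased feedback is not enough to attain the oracle's exponent.

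## References

Csiba, D. and Richtárik, P. Global convergence of arbitrary-block gradient methods for generalized Polyak-Łojasiewicz functions. arXiv:1709.03014, 2017.

Gao, W., Chu, Y.-C., Ye, Y., and Udell, M. Gradient methods with online scaling. arXiv:2411.01803, 2024.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

Karimi, H., Nutini, J., and Schmidt, M. Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition. arXiv:1608.04636, 2016.

LC-FT. Low-cost full fine-tuning: Learning what to update for LLMs. In *ICML*, 2026. https://icml.cc/virtual/2026/poster/65033.

Nutini, J., Schmidt, M., Laradji, I. H., Friedlander, M., and Koepke, H. Coordinate descent converges faster with the Gauss-Southwell rule than random selection. In *ICML*, 2015. arXiv:1506.00552.

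Polyak, B. T. Gradient methods for minimizing functionals. *Zh. Vychisl. Mat. Mat. Fiz.*, 3(4):643–653, 1963.

Robbins, H. and Siegmund, D. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, pp. 233–257. Academic Press, 1971.

Salehi, F., Thiran, P., and Celis, L. E. Coordinate descent with bandit sampling. In *NeurIPS*, 2018. arXiv:1712.03010.

## A. Related Work

**Descent under the PL condition.** Combining a descent inequality with gradient domination goes back to Polyak (1963). Karimi et al. (2016) apply it to coordinate methods, and Nutini et al. (2015) analyze the greedy rules on which the oracle is modeled. The closest work is Csiba & Richtárik (2017). Their *proportion function* measures the share of the gradient carried by a block, and their Lemma 13 bounds one step of an arbitrary selection rule in terms of it. Inequality (3) is a version of that lemma, and we claim no novelty for it. We add its combination with (2), which shows that the probabilistic steps of LC-FT can be omitted.

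**Online learning inside an optimizer.** Salehi et al. (2018) use a bandit to imitate greedy coordinate selection. Gao et al. (2024) deterministically convert regret on one-step contraction ratios into convergence rates, in order to learn preconditioners. Theorem 4.1 follows the same principle for group selection. We know of no proof of Statements 3.1 and 3.2 other than the one in LC-FT.

**Probabilistic tools.** Summing expected decreases, as in Appendix D, is a classical device (Robbins & Siegmund, 1971). Separating two dependent factors by Hölder's inequality, as in Appendix C.2, is also standard. Apart from the inequalities of Hölder and Markov, our proofs quote only Hoeffding's lemma (Hoeffding, 1963): if $X\in[0,1]$ has mean $m$, then $\mathbb Ee^{\lambda X}\le e^{\lambda m+\lambda^2/8}$ for all real $\lambda$. Theorem 4.1 uses none of these tools.

## B. More Discussions: Why Coverage and Regret Share One Regularizer

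One might hope to strengthen Statement 3.1 by computing $\mathrm{CC}^\star$ with $\varepsilon=0$ while keeping $\varepsilon>0$ in the regret. The following example shows that this fails for the selector of LC-FT itself. No proof in this note depends on it.

**The instance.** Take $\mathcal L(\theta)=\frac12\|\theta\|^2$ on $\mathbb R^{12}$, with one coordinate per group, $\mu=1$ and $\ell_g=L_g=2$. Then $\rho=\frac12$, and each step halves the selected coordinate. Start at $\theta_0=\frac12e_j$, with $j$ chosen below. Group $j$ always carries all the energy, so the unregularized value of $c_U\mathrm{CC}^\star(T)$ is $T/2$. If $j$ is selected $n_j$ times in $T$ rounds, then $\Delta_T=4^{-n_j}\Delta_0$.

For feedback, draw two independent $\pm1$ gradient samples whose mean is the selected coordinate $x$, and report half their product. This is a bounded unbiased two-sample estimate, as required by Assumptions E.1 and E.2 of LC-FT. Its sign is positive with probability $(1+x^2)/2$.

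**The selector is often slow.** Fix $T$, and consider a reference run in which all reported signs are independent and fair. Some group $j$ is selected at most $T/12$ times in expectation, and so more than $T/4$ times with probability at most $1/3$. Choose this $j$.

Couple the true run with the reference run. Use the same internal randomness for the selector, and generate the $k$-th report of each group from the same uniform variable. Only reports of group $j$ can differ, and the $k$-th differs with probability $4^{-k}/2$. Since the selector sees only its own choices and the reports, the selections differ with probability at most $\sum_{k\ge1}4^{-k}/2=1/6$. Hence, in the true run,
$$\Pr\big(\Delta_T\ge2^{-T/2}\Delta_0\big)=\Pr(n_j\le T/4)\ge1-\tfrac13-\tfrac16=\tfrac12.$$

**The contradiction.** Take $\delta=1/8$. The strengthened statement and Remark 5.2 would give $\Delta_T\le e^{-T/2+o(T)}\Delta_0$ with probability at least $3/4$, uniformly in $j$. Since $2<e$, this contradicts the last display for large $T$.

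## C. Proofs of the Oracle-Rate Bounds

### C.1. The pathwise bound

*Proof of Theorem 4.1.*

**Step 1 (one round).** Assumption 2.1(i) with the step in (iii), followed by $\ell_g\ge L_g$, gives
$$\Delta_{t+1}\le\Delta_t-\frac{\|\nabla_{g_t}\mathcal L(\theta_t)\|^2}{2L_{g_t}}\le\Delta_t-\tfrac12w_t(g_t).\tag{6}$$
The bound $\ell_g\le L_{\max}$ and Assumption 2.1(ii) give
$$W_t\ge\|\nabla\mathcal L(\theta_t)\|^2/L_{\max}\ge2\rho\Delta_t.\tag{7}$$
Finally, $w_t(g_t)=r_t(g_t)(W_t+\varepsilon)\ge r_t(g_t)W_t$. These three facts prove (3).

**Step 2 (all rounds).** Since $1-x\le e^{-x}$ and $\Delta_t\ge0$, iterating (3) yields
$$\Delta_T\le\Delta_0\exp\Big(-\rho\sum_{t<T}r_t(g_t)\Big).$$
By (2), this is (4). Statement 3.1 follows because $2/\delta>1$, its square-root term is nonnegative, and the oracle's run has zero regret. ∎

*Proof of Corollary 4.2.* Substitute the hypotheses into (4). For $\varepsilon=0$ the rewards of each round sum to $1$, so $Gr_t^\star\ge1$. ∎

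### C.2. The bound under mean contraction

*Proof of Theorem 4.4.* Put $X_t:=r_t(g_t)$, $m_t:=\mathbb E[X_t\mid\mathcal F_t]$ and $Y_t:=\Delta_t\exp(\rho\sum_{s<t}X_s)$. Fix $b>0$ and let $p:=1/(1+b)$, so that $p+bp=1$.

**Step 1 (one round).** Since $Gm_t\le\alpha_t$, hypothesis (1) gives $\mathbb E[\Delta_{t+1}\mid\mathcal F_t]\le e^{-\rho m_t}\Delta_t$. By Hölder's inequality and Hoeffding's lemma,
$$\begin{aligned}\mathbb E\big[(\Delta_{t+1}e^{\rho X_t})^p\mid\mathcal F_t\big]&\le\mathbb E[\Delta_{t+1}\mid\mathcal F_t]^{p}\;\mathbb E\big[e^{\rho X_t/b}\mid\mathcal F_t\big]^{bp}\\&\le\big(e^{-\rho m_t}\Delta_t\big)^p\big(e^{\rho m_t+\rho^2/(8b)}\big)^p=\big(\Delta_te^{\rho^2/(8b)}\big)^p.\end{aligned}$$

**Step 2 (all rounds).** Multiply by the $\mathcal F_t$-measurable factor $\exp(p\rho\sum_{s<t}X_s)$, take expectations and iterate. This gives $\mathbb E[Y_T^p]\le(\Delta_0e^{T\rho^2/(8b)})^p$. By Markov's inequality, with probability at least $1-\delta$,
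$$Y_T\le\delta^{-1/p}\Delta_0e^{T\rho^2/(8b)}=\frac{\Delta_0}{\delta}\exp\Big(\frac{T\rho^2}{8b}+b\log\frac1\delta\Big).$$
Choosing $b=\rho\sqrt{T/(8\log(1/\delta))}$ and using (2) proves (5).

For Statement 3.2, apply (5) with $\delta/2$ and intersect with the event $\mathrm{Reg}(T)\le R(T,\delta/4)$. The failure probability is at most $3\delta/4$. The resulting bound is at most the stated one, because $\frac T2\log\frac2\delta\le2T\log\frac4\delta$ and $\zeta_t\ge0$. ∎

## D. Consequences of the Telescoping Sum

Inequality (6) uses only Assumption 2.1(i) and (iii). Summing it over $t$ gives, on every path,
$$\sum_{t\ge0}w_t(g_t)\le2\Delta_0.\tag{8}$$
Since $\mathbb E[w_t(g_t)\mid\mathcal F_t]=\alpha_tW_t/G$ and all terms are nonnegative, the random variable $Z:=\sum_{t\ge0}\alpha_tW_t$ satisfies
$$\mathbb EZ\le2G\Delta_0.\tag{9}$$

*Proof of Theorem 5.1.* Exploration gives $\alpha_t\ge\gamma_t$, and $r_t^\star\le W_t/\varepsilon$ by definition. Hence, for all $T\ge1$,
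$$\mathrm{Reg}(T)\le\frac1\varepsilon\sum_{t<T}W_t\le\frac{Z}{\varepsilon\min_{t<T}\gamma_t}.$$
By (9) and Markov's inequality, $Z\le2G\Delta_0/\delta$ with probability at least $1-\delta$. ∎

*Proof of Proposition 5.3.* The gaps are nonincreasing by (6), so (7) gives $2\rho\,\Delta_T\,\mathrm{CC}(T)\le Z$ for all $T$. By (9), $Z$ is almost surely finite. ∎

*Proof of Proposition 5.4.* We have $\mathrm{CC}^\star(T)-G\,\mathrm{Reg}(T)=G\sum_{t<T}r_t(g_t)$. Now use $r_t(g_t)\le w_t(g_t)/\varepsilon$ and (8). ∎

## E. Correspondence with the Results of LC-FT

- **Theorem 5.6:** strengthened by Theorem 4.1.
- **Theorem F.16:** strengthened by Theorem 4.4.
- **Corollaries 5.7 and F.17:** Corollary 4.2 is the pathwise form, and the same substitution in Statement 3.2 gives the high-probability form. Remark 5.5 describes their scope.
- **Corollary 4.8:** Proposition 5.3.
- **Theorems 4.7, 4.10, 5.2 and 5.5:** not needed for our proof of the main theorem, and not reproved.
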